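# A Faster Algorithm for 0-1 Integer Programming with Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of 0-1 Integer Programming of degree $k$ consists of $m$ polynomial inequalities of degree at most $k$ in $n$ Boolean variables, with $M$-bit integer coefficients. For $k=1$, Kush and Srinivasan decide feasibility in time $2^{n-n/O(\log(mM))}$. An algorithm of Chan has the better exponent $n-n/O(\log(2+m/n))$. Both algorithms depend on the constraints being linear.

We remove the linearity assumption. For every fixed $k$ there is a constant $c_k$ such that, for $m\le 2^{\sqrt n/c_k}$, the solutions can be counted deterministically in time
$$O\big(2^{\,n-n/(c_k\log(m+1))}\big)+\mathrm{poly}(n,m,M).$$
Thus polynomially many inequalities of any fixed degree, with coefficients of polynomial bit length, can be solved in time $2^{n-n/O(\log n)}$. The result contains the theorem of Kush and Srinivasan. The advance over earlier work is for $k\ge2$; for $k=1$ we do not improve Chan's exponent.

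The algorithm uses neither Orthogonal Vectors nor fast matrix multiplication. It evaluates an exponentially long sum of products of local functions on the whole Boolean cube, in polynomial time per point, using a form of Newton's identities.

**Keywords and phrases** 0-1 Integer Programming, Polynomial Threshold Constraints, Exact Counting, Polynomial Method

## 1 The 0-1 Integer Programming problem of degree $k$

Fix an integer $k\ge1$. We study the following problem.

**Input:** Inequalities
$$P_i(x_1,\dots,x_n)\ge 0\qquad (i\in[m]),\tag{1}$$
where each $P_i$ is a multilinear polynomial of degree at most $k$ with integer coefficients in $[-2^M,2^M]$.

**Output:** The number of $x\in\{0,1\}^n$ satisfying all the inequalities, and one such $x$ if the number is positive.

The case $k=1$ is ordinary 0-1 Integer Programming, which includes CNF-SAT. The case $k=2$ is the feasibility problem for quadratically constrained 0-1 programs. No sparsity is assumed, so every inequality may contain every monomial of degree at most $k$. We say that an algorithm running in time $2^{n-\delta n}$ has *savings* $\delta$.

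For linear constraints, Impagliazzo, Lovett, Paturi and Schneider [13] obtained savings $1/\mathrm{poly}(m/n)$, and Williams [20] obtained savings $1/O(\log M\cdot\log^5 m)$. Kush and Srinivasan [14] gave a deterministic algorithm with savings $1/O(\log(mM))$ for $m,M\le2^{n^{o(1)}}$. The best bound we know is due to Chan [5]. His algorithm for offline dominance searching gives savings $1/O(\log(2+m/n))$, with $M$ entering only through a polynomial factor.

In higher degree, even a single inequality was an obstacle until recently. Williams's algorithm for Max-2-CSP [19] gives constant savings for one quadratic inequality with small coefficients. For one inequality of degree $k$ with arbitrary coefficients, Bajpai, Krishan, Kush, Limaye and Srinivasan [4] gave a randomized algorithm with exponent $n-\tilde\Omega(n^{1/(k+1)})$. The hyperclique algorithms of Fischer [9], of Alman, Li, Pant, Pratt and Williams [2], and (for $k=3$) of Chan, Itakura, Ma and Yu [6] now give constant savings for Max-$k$-SAT. Applying them directly to a system, by keeping track of the value of every $P_i$, costs a factor exponential in $m$. For $m\ge n$ this erases the savings.

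We show that the savings of Kush and Srinivasan can be achieved in every fixed degree, for exact counting, and with no dependence on $M$.

▶ **Theorem 1** (Main theorem). *For every fixed $k\ge1$ there are a constant $c_k=(k+1)^{O(k)}$ and a deterministic algorithm with the following property. Given an instance of degree $k$ with $1\le m\le2^{\sqrt n/c_k}$, it counts the solutions, and finds one if there is one, in time*
$$O\big(2^{\,n-n/(c_k\log(m+1))}\big)+\mathrm{poly}(n,m,M).$$
*If $m\le n/(c_k\log n)$, the first term can be replaced by $O(2^{n-n/c_k})$.*

Taking $k=1$ and $m,M\le2^{n^{o(1)}}$ gives the main theorem of [14]. For $k\ge2$, we know of no earlier algorithm with savings $\Omega(1/\log n)$ for polynomially many inequalities, even for quadratic ones with coefficients in $\{-1,0,1\}$.

The theorem does not give a smaller exponent in the linear case. For $k=1$ its savings have the same order as Chan's when $m\ge n^{1+\Omega(1)}$, and they are weaker when $m$ is close to $n$. Like the algorithms of [5, 14], ours uses exponential space.

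### 1.1 Techniques.

The algorithms of [5, 14] divide the variables between two players. A linear form is the sum of a number known to one player and a number known to the other, and this leads to an instance of Orthogonal Vectors. A quadratic form has monomials that neither player sees, so that reduction breaks down at $k=2$.

We reduce to a different problem. A *$k$-local product* is a product of functions that each depend on at most $k$ variables. The main example is $\exp(2\pi\mathrm i\,\theta Q(x))$ for a polynomial $Q$ of degree $k$. Set aside $\ell\approx n/\log m$ variables $z$, and call the others $y$. We show that the number of solutions extending $y$ can be read from a sum of $2^{\alpha n}$ local products in $y$, where $\alpha$ is a small constant. This step uses known ingredients: inequalities are turned into equations [12], the conjunction is turned into a low-degree polynomial [7], and equations are tested modulo primes.

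It remains to evaluate the sum at all $y$ in polynomial time per point. Colour the variables with $k+1$ colours. Every local factor misses a colour, so a local product can be shared among $k+1$ players, where player $j$ does not see colour $j$. This is the number-on-the-forehead model. The key point is that *each summand may use its own colouring*.

Suppose that the colourings are independent and random. If the players take their shares from pairwise different summands, then typically a constant fraction of the variables is seen by none of them. The product of these shares therefore has a small truth table, and all such mismatched products can be added up cheaply. We want the sum in which all players use the *same* summand. Newton's identities recover it from the mismatched sums. For two players, this is just
$$\sum_d A_dB_d=\Big(\sum_d A_d\Big)\Big(\sum_d B_d\Big)-\sum_{d\ne d'}A_dB_{d'}.$$

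### 1.2 Related work.

The plan of summing over a few variables and evaluating the result on all assignments to the others comes from Williams [20] and Abboud, Williams and Yu [1]. Multiplying sums and then removing cheap cross terms goes back to Winograd's inner product algorithm [21] and Pan's trilinear aggregation [18].

The results closest to our evaluation step are the hyperclique algorithms [2, 6, 9], which followed the work of Alman and Vassilevska Williams [3], and especially the rectangular multiway matrix products of [22]. That paper computes sufficiently thin Boolean products of this kind in time nearly linear in the output size. An integer-valued theorem of that form would imply our Theorem 7 with some positive constant in place of $\alpha_k$, so we make no priority claim for Theorem 7 by itself. We prove it directly, using the freedom to recolour a local product, and rely on none of these papers.

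The recent subexponential algorithms for $k$-SAT [8, 17], and their extension to Ring CSPs [11], exploit sparsity. Their bounds do not improve on exhaustive search for the dense systems considered here.

## 2 Preliminaries

Logarithms are to base 2. We write $\mathbf 1[\mathcal E]$ for the indicator of a condition $\mathcal E$, and $x^S=\prod_{v\in S}x_v$. Throughout, $s\le(n+1)^k$ is the number of sets $S\subseteq[n]$ with $|S|\le k$. Algorithms run on a random-access machine, and the degree of a polynomial factor may depend on the fixed parameters. We assume that $n$ is large in terms of these parameters; smaller instances are solved by exhaustive search.

### 2.1 Multilinear polynomials

Every function from $\{0,1\}^N$ to a commutative ring is represented by a unique multilinear polynomial. The fast Möbius and zeta transforms, which process one variable at a time, give the following.

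▶ **Fact 2.** The table of values and the table of coefficients can each be computed from the other with $O(N2^N)$ additions and subtractions.

### 2.2 Coefficient reduction

▶ **Theorem 3** (Frank and Tardos [10]). *Given $w\in\mathbb Q^s$ and a positive integer $h$, one can compute in deterministic polynomial time a vector $\bar w\in\mathbb Z^s$ with $\|\bar w\|_\infty\le2^{4s^3}h^{s(s+2)}$ such that $\mathrm{sign}(w\cdot u)=\mathrm{sign}(\bar w\cdot u)$ for all $u\in\mathbb Z^s$ with $\|u\|_1\le h-1$.*

We apply this with $h=s+1$ to the coefficient vector of a polynomial $P$ of degree at most $k$. The new coefficients have $O(s^3)$ bits. For all Boolean $x,x'$, the signs of $P(x)$ and of $P(x)-P(x')$ are unchanged.

### 2.3 Small-bias spaces and counting zero vectors

▶ **Theorem 4** (Naor and Naor [15]). *Given $m$ and $\varepsilon\in(0,1)$, one can construct in deterministic time $\mathrm{poly}(m/\varepsilon)$ a nonempty multiset $\mathcal S\subseteq\{0,1\}^m$ such that $\big|\sum_{r\in\mathcal S}(-1)^{\langle r,v\rangle}\big|\le\varepsilon|\mathcal S|$ for every nonzero $v\in\{0,1\}^m$.*

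The next lemma is a form of the derandomized polynomial method of Chan and Williams [7].

▶ **Lemma 5.** *For all $m,\ell\ge1$ there are an integer $b$ with $\ell\le b=O(\ell+\log m)$ and an integer polynomial*
$$G(v)=\sum_{I\subseteq[m],\ |I|<b}g_I\prod_{i\in I}v_i,\qquad |g_I|\le4^b,$$
*with the following property. For any list of $2^\ell$ vectors in $\{0,1\}^m$, the number of zero vectors can be recovered from the sum of $G$ over the list with $O(1)$ arithmetic operations. The constants needed for this, and any one coefficient $g_I$, can be computed in time $\mathrm{poly}(m2^\ell)$.*

**Proof.** Take $\mathcal S$ from Theorem 4 with $\varepsilon=2^{-\ell-2}$, and set $b=\ell+\lceil\log|\mathcal S|\rceil+2$. Define
$$\Gamma(v)=\sum_{r\in\mathcal S}(-1)^{\langle r,v\rangle}=\sum_{r\in\mathcal S}\prod_{i=1}^m(1-2r_iv_i).$$
The coefficient of $\prod_{i\in I}v_i$ in $\Gamma$ is
$$g_I=(-2)^{|I|}\,\big|\{r\in\mathcal S:r_i=1\text{ for all }i\in I\}\big|.$$
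Let $G$ consist of the terms with $|I|<b$. These satisfy $|g_I|\le2^b|\mathcal S|\le4^b$, and $G(v)\equiv\Gamma(v)\pmod{2^b}$.

The sum of $\Gamma$ over the list has absolute value at most $2^\ell|\mathcal S|\le2^{b-2}$. It is therefore determined by the sum of $G$ modulo $2^b$. After division by $|\mathcal S|$, it differs from the number of zero vectors by at most $2^\ell\varepsilon=1/4$. Rounding gives that number. ◀

## 3 Evaluating a sum of local products at every point

▶ **Definition 6.** A *$k$-local product* on $N$ variables is a function
$$f(y)=\prod_{S\subseteq[N],\ |S|\le k}f_S(y_S),\qquad y\in\{0,1\}^N,$$
where each $f_S$ is given by its table of values on $\{0,1\}^S$. It has *$L$-bit entries* if these values are Gaussian integers whose real and imaginary parts have at most $L$ bits.

Set $K=k+1$ and $\alpha_k=1/(2K^{K+1})$.

▶ **Theorem 7.** *Fix $k$. Given $D\le2^{\alpha_kN}$ $k$-local products $f_1,\dots,f_D$ on $N$ variables with $L$-bit entries, all $2^N$ values of $f_1+\dots+f_D$ can be computed deterministically in time $2^N\mathrm{poly}(N,L)$.*

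Suppose that we have a colouring $\sigma_d:[N]\to[K]$ for each $d\in[D]$. A set of at most $k$ variables misses some colour. Assign each factor of $f_d$ to the least colour that $\sigma_d$ does not use on its variables. Let $A_{j,d}$ be the product of the factors assigned to colour $j$. Then
$$f_d=\prod_{j=1}^KA_{j,d},$$
and $A_{j,d}$ does not depend on any $y_v$ with $\sigma_d(v)=j$.

For a nonempty $U\subseteq[K]$ and a map $\phi:U\to[D]$, put
$$A_\phi=\prod_{j\in U}A_{j,\phi(j)},\qquad H_\phi=\{v\in[N]:\sigma_{\phi(j)}(v)=j\text{ for all }j\in U\}.$$
The function $A_\phi$ does not depend on the variables in $H_\phi$. Finally, define
$$e_U=\sum_{\phi:U\to[D]\text{ injective}}A_\phi,\qquad p_U=\sum_{d=1}^D\prod_{j\in U}A_{j,d}.$$
We want the table of $p_{[K]}=f_1+\dots+f_D$. The first lemma below makes the functions $e_U$ cheap to tabulate. The second is the classical multilinear form of Newton's identities.

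▶ **Lemma 8.** *If $D\le2^{\alpha_kN}$, then in deterministic time $D^{K+1}\mathrm{poly}(N)$ one can find colourings for which*
$$\Phi:=\sum_{\emptyset\ne U\subseteq[K]}\ \sum_{\phi:U\to[D]\text{ injective}}2^{-|H_\phi|}\ \le\ 2^K.$$

**Proof.** First choose all the values $\sigma_d(v)$ independently and uniformly from $[K]$, and write $\beta=K^{-K}$. Fix an injective $\phi:U\to[D]$. The event $v\in H_\phi$ prescribes $|U|$ different random values, so it has probability $K^{-|U|}\ge\beta$. These events are independent for different $v$. Hence
$$\mathbb E\,2^{-|H_\phi|}=\big(1-\tfrac12K^{-|U|}\big)^N\le\exp(-\beta N/2).$$
There are at most $2^KD^K\le2^K2^{\beta N/2}$ pairs $(U,\phi)$. Thus $\mathbb E\,\Phi\le2^K$.

Now fix the $DN$ values one at a time, never increasing the conditional expectation of $\Phi$. At any stage, the conditional expectation of $2^{-|H_\phi|}$ is $\prod_v(1-\rho_v/2)$. Here $\rho_v=0$ if some value $\sigma_{\phi(j)}(v)$ has been fixed to a colour other than $j$. Otherwise $\rho_v=K^{-u}$, where $u$ of these $|U|$ values are still free. So the conditional expectation of $\Phi$ can be computed exactly in time $D^K\mathrm{poly}(N)$. We do this at most $KDN$ times. ◀

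▶ **Lemma 9.** *For every nonempty $U\subseteq[K]$,*
$$e_U=\sum_{\pi\in\mathrm{Sym}(U)}\mathrm{sgn}(\pi)\prod_{T\text{ a cycle of }\pi}p_T,\tag{2}$$
*where a cycle is identified with the set of its elements, and fixed points count as cycles.*

**Proof.** Expanding the product for $\pi$ gives the sum of $A_\phi$ over all maps $\phi:U\to[D]$ with $\phi\circ\pi=\phi$. So the coefficient of $A_\phi$ on the right is the sum of the signs in the group $\{\pi:\phi\circ\pi=\phi\}$. If $\phi$ is injective, this group is trivial and the coefficient is 1. Otherwise the group contains a transposition, so half of its elements are odd and the coefficient is 0. ◀

**Algorithm 1** Evaluation of a sum of $k$-local products

1. Find colourings as in Lemma 8.
2. For each nonempty $U\subseteq[K]$:
   - (a) Initialize to zero an array indexed by the subsets of $[N]$.
   - (b) For each injective $\phi:U\to[D]$, tabulate $A_\phi$ as a function of the variables outside $H_\phi$. Convert this table to multilinear coefficients and add them to the array.
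   - (c) The array now holds the coefficients of $e_U$. Convert it to a table of values.
3. For each $y\in\{0,1\}^N$, solve (2) for the numbers $p_U(y)$ in order of increasing $|U|$. Output $p_{[K]}(y)$.

**Proof of Theorem 7.** We analyze Algorithm 1. Step 1 takes time $2^N\mathrm{poly}(N)$, since $(K+1)\alpha_k\le1$.

One value of $A_\phi$ is a product of $\mathrm{poly}(N)$ table entries. By Fact 2, Step 2(b) spends $2^{N-|H_\phi|}\mathrm{poly}(N)$ operations on $\phi$; it touches only the array positions disjoint from $H_\phi$. The total over all $U$ and $\phi$ is $2^N\Phi\cdot\mathrm{poly}(N)$, and $\Phi\le2^K$ is a constant. Steps 2(a) and 2(c) use $O(N2^N)$ operations for each $U$.

In (2), the permutations with a single cycle contribute $(-1)^{|U|-1}(|U|-1)!\,p_U$. All other terms involve only $p_T$ with $T\subsetneq U$. So Step 3 finds $p_U(y)$ from $e_U(y)$ and earlier values with a constant number of ring operations and one exact division.

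All numbers that occur have $\mathrm{poly}(N,L)$ bits. ◀

## 4 The reduction to local products

▶ **Definition 10.** An *equation list* for a constraint $C$ on $\{0,1\}^n$ is a list of integer polynomials $Q_1,Q_2,\dots$ such that, for all Boolean $x$,
$$\mathbf 1[x\text{ violates }C]=\sum_r\mathbf 1[Q_r(x)=0].$$
It has *degree $k$* if each $Q_r$ has degree at most $k$. It has *size $R$* if it contains at most $R$ polynomials, whose coefficients have at most $R$ bits.

We will use the following way to merge equations without raising the degree. If $|u_1|,\dots,|u_j|<W$ are all integers, then
$$u_1=\dots=u_j=0\quad\Longleftrightarrow\quad u_1+Wu_2+\dots+W^{j-1}u_j=0.\tag{3}$$
Indeed, if $u_i$ is the first nonzero term, the sum is nonzero modulo $W^i$.

The next lemma is the decomposition of a threshold function into disjoint exact threshold functions, due to Hansen and Podolskii [12], preceded by Theorem 3. The index $j$ in its proof plays the role of the first differing bit in the protocols of [14, 16].

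▶ **Lemma 11.** *An inequality $P(x)\ge0$ as in (1) has an equation list of degree $k$ and size $n^{6k}$. The list can be computed in time $\mathrm{poly}(n,M)$.*

**Proof.** By Theorem 3, we may assume that the coefficients of $P$ have $O(s^3)$ bits. Write $F=-P-1=\sum_Sw_Sx^S$, so that $x$ violates the inequality exactly when $F(x)\ge0$. Choose $J=O(s^3)$ with $2^J>\max_S|w_S|$. Define
$$F_j=\sum_S\lfloor w_S/2^j\rfloor\,x^S\quad(0\le j\le J),\qquad B_j=F_j-2F_{j+1}\quad(0\le j<J).$$
The coefficients of $B_j$ lie in $\{0,1\}$, and those of $F_J$ lie in $\{-1,0\}$. Hence $0\le B_j(x)\le s$ and $F_J(x)\le0$.

In particular, $F_{j+1}(x)\ge0$ implies $F_j(x)\ge0$. So the indices $j$ with $F_j(x)\ge0$ form an initial segment, which is nonempty exactly when $x$ violates the inequality. We distinguish cases by its last element.

- The last element is $J$ exactly when $F_J(x)=0$.
- The last element is $j<J$ exactly when $F_{j+1}(x)=-u$ and $B_j(x)=u'$ for some integers with $2\le2u\le u'\le s$. The pair $(u,u')$ is then unique. Since $|B_j(x)-u'|\le s$, the two equations hold together exactly when
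$$(s+1)\big(F_{j+1}(x)+u\big)+B_j(x)-u'=0.$$

Let the list consist of $F_J$ and these polynomials, one for each triple $(j,u,u')$. It has at most $Js^2+1=O(s^5)$ members, with coefficients of $O(s^3)$ bits. Both bounds are at most $n^{6k}$ for large $n$. ◀

▶ **Lemma 12.** *Fix positive integers $k$ and $a$. Suppose that $m\le2^n$ constraints are given by equation lists of degree $k$ and size $R=n^a$. Let $1\le\ell\le n/2$, let $b$ be as in Lemma 5, and set*
$$E=\min\{(1+mR)^b,\ (1+R)^m\},\qquad X=m\,2^bE.$$
*In deterministic time $X^{O(1)}\mathrm{poly}(n)$ one can construct a list of $k$-local products on $n-\ell$ variables, with $\mathrm{poly}(n)$-bit entries, that has the following property. For each $y\in\{0,1\}^{n-\ell}$, the number of $z\in\{0,1\}^\ell$ such that $(y,z)$ satisfies all the constraints can be computed in time $\mathrm{poly}(n)$ from the value of their sum at $y$. The exponent of $X$ is an absolute constant.*

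**Proof.** Let $v(x)\in\{0,1\}^m$ indicate the constraints violated by $x$, and let $G$ be the polynomial of Lemma 5. By that lemma, it suffices to recover the integer
$$Z(y)=\sum_{z\in\{0,1\}^\ell}G(v(y,z)).$$

*Step 1: a sum of equations.* Substitute for each $v_i$ in $G$ the sum given by its equation list, and expand. The number of resulting terms is at most
$$\sum_{j<b}\binom mjR^j\le E.$$
Each term is a coefficient of $G$ times the indicator of a system of fewer than $b$ equations. Merge each system by (3), with $W=s2^R+1$. The empty system becomes the zero polynomial. We obtain
$$G(v(x))=\sum_{\tau}h_\tau\,\mathbf 1[T_\tau(x)=0],\tag{4}$$
with at most $E$ terms, where $|h_\tau|\le4^b$ and $\deg T_\tau\le k$. Since $b=O(n)$, there is an integer $\Lambda=\mathrm{poly}(n)$ such that all coefficients and all Boolean values of the $T_\tau$ have absolute value at most $2^\Lambda$.

*Step 2: a sum of exponentials.* Set $t=8\Lambda\,2^\ell4^bE$, and let $\mathcal P$ be the set of the first $t$ primes. They are at most $t^2$ and can be listed in time $\mathrm{poly}(t)$. For an integer $u$, define
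$$\chi(u)=\sum_{q\in\mathcal P}\frac1{tq}\sum_{j=0}^{q-1}\exp(2\pi\mathrm i\,ju/q)=\frac{|\{q\in\mathcal P:q\text{ divides }u\}|}{t}.$$
Then $\chi(0)=1$. A nonzero integer with $|u|\le2^\Lambda$ has at most $\Lambda$ prime divisors, so $0\le\chi(u)\le\Lambda/t$ for such $u$.

Replace each indicator in (4) by $\chi(T_\tau(x))$ and sum over $z$. This gives
$$\widetilde Z(y)=\sum_z\sum_\tau\sum_{q\in\mathcal P}\sum_{j=0}^{q-1}\frac{h_\tau}{tq}\exp\big(2\pi\mathrm i\,jT_\tau(y,z)/q\big),\tag{5}$$
and for every $y$,
$$|\widetilde Z(y)-Z(y)|\le2^\ell E\,4^b\Lambda/t=1/8.$$
The sum (5) has $D\le2^\ell Et^3=X^{O(1)}\mathrm{poly}(n)$ terms.

For fixed $z$ and $\tau$, write $T_\tau(y,z)=\sum_{|S|\le k}w_Sy^S$. The exponential in (5) equals
$$\prod_S\exp(2\pi\mathrm i\,jw_Sy^S/q).$$
Absorb $h_\tau/(tq)$ into the factor for $S=\emptyset$. Each term of (5) is now a $k$-local product with at most $s$ factors, whose table entries have modulus at most 1.

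*Step 3: finite precision.* Set $L=\lceil\log(32sD)\rceil=\mathrm{poly}(n)$ and $\eta=2^{1-L}$. Replace each table entry by an element of $2^{-L}\mathbb Z[\mathrm i]$ within distance $\eta$. This takes $\mathrm{poly}(n)$ time per entry. The value of a term changes by at most $(1+\eta)^s-1\le2s\eta$, so the whole sum changes by at most $2sD\eta\le1/8$.

Finally, multiply every entry by $2^L$ to obtain Gaussian integers. All terms have the same number of factors, so this multiplies the sum by a known power of 2. After dividing by that power, we have a number within $1/4$ of the integer $Z(y)$. Rounding its real part gives $Z(y)$.

Computing the coefficients of $G$ and carrying out the three steps takes time $X^{O(1)}\mathrm{poly}(n)$. ◀

▶ **Theorem 13.** *Fix positive integers $k$ and $a$. There is a constant $c=O(a/\alpha_k)$ such that the following holds. Given $1\le m\le2^{\sqrt n/c}$ constraints by equation lists of degree $k$ and size $n^a$, one can deterministically count their common solutions, and find one if there is one, in time $O(2^{n-n/(c\log(m+1))})$. If $m\le n/(c\log n)$, the time is $O(2^{n-n/c})$.*

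**Proof.** Let $\gamma$ be $\alpha_k$ divided by a sufficiently large absolute constant, and set $c=4a/\gamma$. We apply Lemma 12, choosing $\ell$ in one of two ways. The constants hidden in the two cases are absolute.

*Case 1: $m\le n/(c\log n)$.* Take $\ell=\lfloor\gamma n\rfloor$. Then $b=O(\gamma n)$ and
$$\log E\le m\log(1+n^a)\le2am\log n\le\gamma n.$$

*Case 2: $m>n/(c\log n)$.* Then $m\ge\sqrt n$ for large $n$, so $\log(1+mn^a)=O(a\log m)$. Take $\ell=\lfloor\gamma n/(a\log m)\rfloor$. The hypothesis on $m$ gives $a\log^2m\le an/c^2\le\gamma n$. Therefore $b=O(\gamma n)$ and
$$\log E=O\big((\ell+\log m)\,a\log m\big)=O(\gamma n).$$

In both cases $\log X=O(\gamma n)$. By the choice of $\gamma$, the construction of Lemma 12 takes time at most $2^{\alpha_kn/2}$ for large $n$. In particular, it produces at most $2^{\alpha_kn/2}\le2^{\alpha_k(n-\ell)}$ local products.

By Theorem 7, we obtain the number of satisfying extensions of every $y$ in total time $2^{n-\ell}\mathrm{poly}(n)$. Their sum is the required count. If some $y$ has an extension, we find it by trying all $2^\ell$ choices of $z$, which is within the same time bound.

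In both cases $\ell\ge\sqrt n$ for large $n$, so $2^{n-\ell}\mathrm{poly}(n)=O(2^{n-\ell/2})$. Finally, $\ell/2\ge n/c-1$ in Case 1, and $\ell/2\ge n/(c\log(m+1))-1$ in both cases. ◀

**Proof of Theorem 1.** Apply Lemma 11 to each inequality, in total time $\mathrm{poly}(n,m,M)$. Then apply Theorem 13 with $a=6k$. The resulting constant is $c_k=O(k/\alpha_k)=(k+1)^{O(k)}$. ◀

## 5 More on optimization and other constraints

An objective function can be added without bringing $M$ back into the exponential term.

▶ **Corollary 14.** *Fix $k$, and suppose that $m+1\le2^{\sqrt n/c_k}$. A polynomial of degree at most $k$ with $M$-bit integer coefficients can be maximized over the Boolean solutions of (1) in deterministic time*
$$2^{\,n-n/(c_k\log(m+2))}\,\mathrm{poly}(n)+\mathrm{poly}(n,m,M).$$

**Proof.** Apply Theorem 3 to the objective. The resulting polynomial $\bar P$ orders the Boolean points in the same way, and its values have $O(s^3)$ bits. Add the constraint $\bar P(x)\ge\theta$ and find the largest feasible integer $\theta$ by binary search. This takes $O(s^3)$ calls to Theorem 1. ◀

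Kush and Srinivasan [14] suggested that their approach might extend to more general constraints. Theorem 13 applies whenever short equation lists can be computed. Here are two further such classes.

▶ **Corollary 15.** *Fix positive integers $k$ and $r$. Theorem 1 remains true, with $c_k$ replaced by a constant depending on $k$ and $r$, if each of the $m$ constraints has one of the following forms:*

1. *a Boolean function of at most $r$ inequalities of degree at most $k$;*
2. *a condition $P(x)\in A$, where $P$ has degree at most $k$ and integer coefficients in $[-n^r,n^r]$, and $A\subseteq[-sn^r,sn^r]$ is an explicitly given set of integers.*

**Proof.** Consider a constraint of the first form. The negation of $P\ge0$ is $-P-1\ge0$, so Lemma 11 expresses the indicator of either truth value of an inequality as a sum of indicators of equations. For each of the at most $2^r$ falsifying patterns of truth values, multiply the corresponding sums and merge each resulting system by (3). Different patterns describe disjoint events, so this gives an equation list.

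For the second form, use the polynomials $P-u$ for the integers $u\in[-sn^r,sn^r]\setminus A$.

In both cases the list has degree $k$ and size $n^{O(kr)}$, and Theorem 13 applies. ◀

The first class includes equations, their negations and implications between inequalities. The second includes polynomial congruences to polynomially bounded moduli, which may differ from one constraint to the next.

We leave two questions open. One is whether savings $1/O(\log(2+m/n))$ can be achieved for $k\ge2$. The other is whether savings $\omega(1/\log n)$ can be achieved for polynomially many dense linear inequalities.
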